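\documentclass[11pt,fleqn]{article}
\usepackage{amsmath,amssymb,amsthm}
\def\R{\mathbb{R}}
\def\cP{{\cal P}}
\def\cD{{\cal D}}
\def\cN{{\cal N}}
\def\fN{\mathfrak{N}}
\def\eps{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{\LARGE \bf A Sharp Threshold Between Convergence and Universal Dynamics in RLC Circuits with Memristors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study circuits made of resistors (passive or active), inductors, capacitors and ideal passive memristors, in which the resistance matrix seen by the inductors is positive definite. Di Marco, Forti, Pancioni, Innocenti and Tesi, following Brayton and Moser, proved convergence for subclasses of such circuits when a norm $\nu$, which weighs inductances against capacitances, is less than one. We extend $\nu$ to the whole class and show that the value one separates two extremes. Fix a circuit and extend it by attaching resistors, capacitors and copies of any one smooth nonlinear passive memristor. If $\nu\le1$, all bounded solutions of all extensions converge to the set of equilibrium points. If $\nu>1$, the extensions realize every flow without equilibria on a closed manifold. Here realization takes place on an attracting invariant manifold, up to a constant change of time scale and an arbitrarily small $C^1$ error. For a circuit with one inductor and $\nu>1$ we obtain a complete classification: a flow with nondegenerate equilibria is realizable if and only if each equilibrium has at most one pair of nonreal eigenvalues. We also find the least number of inductors needed for any flow with nondegenerate equilibria and a hyperbolic periodic orbit.
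\end{abstract}

\section{Introduction}

Circuits containing memristors \cite{Chua71} are candidates for analog memories and optimizers. As in Hopfield's network \cite{Hop84}, their output is the equilibrium point (EP) at which the transient ends, so convergence is a basic design requirement. When the only reactive elements are capacitors, convergence follows from reciprocity, which makes the state equations (SEs) a gradient system. Inductors, whether intended or parasitic, make the underlying metric indefinite \cite{BM64,Smale72}. This raises two questions. How much inductance can be tolerated? Once that amount is exceeded, does reciprocity still restrict the dynamics?

Brayton and Moser \cite{BM64} gave sufficient conditions for the convergence of RLC circuits. Di Marco, Forti, Pancioni, Innocenti and Tesi used the flux-charge analysis method \cite{CF16} to construct a mixed potential for a class RLCM of circuits with all four basic elements \cite{DM26a}. In \cite{DM26b}, our starting point, they derived convergence theorems for three subclasses. For two of these the key hypothesis is a bound $\nu<1$ on a matrix norm. This bound does not involve the conductances or the memristors across the capacitors, which are the elements one adjusts in order to program the circuit. Their simulations with $\nu>1$ show apparent convergence in one case and a limit cycle in another, and they leave open how far the hypotheses can be relaxed.

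Less is known about the second question. Chua's circuit shows that one inductor can produce chaos \cite{Mat84}, and Lum and Chua \cite{LC90} studied how to recognize vector fields of reciprocal type. Arbitrarily complicated dynamics has been realized in other classes of systems, including parabolic equations \cite{FP90,Pol95}, neural networks with nonsymmetric interconnections \cite{Vak00} and potential wells \cite{Tao17}. We know of no earlier description of the flows that can occur in a reciprocal circuit with a given inductive part.

In this paper we fix an RLCM circuit $\fN$ whose inductors see a positive definite resistance matrix. We consider its \emph{extensions}, obtained by attaching passive or active resistors, capacitors, and copies of one prescribed smooth nonlinear passive memristor. No inductor is added, and $\nu$ does not change. Our contributions are the following.

(a) We define $\nu$ also in the presence of charge-controlled memristors. If $\nu\le1$, the bounded solutions of every extension converge to the set of EPs (Theorem~\ref{th:conv}).

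(b) If $\nu>1$, the extensions realize every vector field without EPs on a closed manifold. More generally, an integer $\kappa\ge1$ is attached to $\fN$, and they realize every field whose EPs are nondegenerate and have at most $\kappa$ pairs of nonreal eigenvalues (Theorem~\ref{th:univ}). Realization means $C^1$ approximation on an attracting invariant manifold, after a constant change of time scale. This is the main result.

(c) If $\kappa$ equals the number of inductors, the condition on eigenvalues is also necessary. This is always the case for one inductor and $\nu>1$. As a consequence we find the least number of inductors needed for a field with nondegenerate EPs and a hyperbolic periodic orbit (Theorem~\ref{th:class}).

Thus one inductor, slightly larger than the Brayton--Moser bound allows, is enough for robust chaotic attractors of arbitrarily high dimension. Several ingredients of the proofs are borrowed, and Remark~\ref{rem:credit} lists their origins.

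Section~\ref{sect:class} describes the circuits and Sect.~\ref{sect:real} defines realization. Convergence is treated in Sect.~\ref{sect:conv}, universality in Sect.~\ref{sect:univ} and the classification in Sect.~\ref{sect:count}. Sections~\ref{sect:disc}--\ref{sect:concl} contain a discussion, examples and conclusions.

\section{RLCM Circuits and Their Extensions}
\label{sect:class}

\subsection{SEs in the Flux-Charge Domain}

An RLCM circuit $\fN$ has $n_C$ capacitors, $n_L$ inductors and linear resistors of either sign. It may have flux-controlled memristors in parallel with capacitors and charge-controlled memristors in series with inductors. The capacitor fluxes $x\in\R^{n_C}$ and inductor charges $y\in\R^{n_L}$ are assumed to be a complete set of variables. By \cite{DM26a}, the SEs are then
\begin{equation}\label{SE}
C\dot x=-Gx-f(x)-By+a,\qquad L\dot y=B^\top x-Ry-g(y)+b .
\end{equation}
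Here $C$ and $L$ are positive diagonal matrices, and $G$ and $R$ are symmetric. In the notation of \cite{DM26b}, $G=H_{\alpha\alpha}$, $B=H_{\alpha\beta}$ and $R=H_{\beta\beta}$. The maps $f(x)=(f_i(x_i))$ and $g(y)=(g_j(y_j))$ collect the memristor characteristics. These are $C^1$ and nondecreasing, and are zero where there is no memristor.

The initial value of $x_i$ or $y_j$ is the initial state of the corresponding memristor, and is arbitrary if there is none. The capacitor voltages and inductor currents are $\dot x$ and $\dot y$, and their initial values determine the constants $a$ and $b$. Hence every solution of (\ref{SE}), for every $(a,b)$, is a motion of the same source-free circuit.

Let $I_j=g_j'(\R)$ be the interval of values of the $j$-th memristance, and let
\[
\cD=\{\mathrm{diag}(d_1,\dots,d_{n_L}):\ d_j\in I_j\}.
\]

\begin{assumption}\label{as:R}
The matrix $R+\mathrm{diag}(\inf I_1,\dots,\inf I_{n_L})$ is positive definite.
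\end{assumption}

For $D\in\cD$ put $K(D)=L^{1/2}(R+D)^{-1}B^\top C^{-1/2}$, and define
\begin{align*}
\nu&=\sup_{D\in\cD}\|K(D)\|_2,\\
\kappa&=\max_{D\in\cD}\ \#\{\text{singular values of $K(D)$ greater than }1\}.
\end{align*}
Then $\kappa\le n_L$, and $\kappa\ge1$ if and only if $\nu>1$. If $g=0$, then $\nu$ is the norm in \cite[Th.~3]{BM64} and \cite[Ths.~3 and 5]{DM26b}.

\begin{remark}
Freeze the memristances at $D$ and hold the capacitor voltages constant. Then $\|K(D)\|_2^2$ is the largest possible steady-state ratio of magnetic to electric energy. When one $d_j$ varies, $K(D)$ moves monotonically along a segment, by the Sherman--Morrison formula. So $\nu$ can be computed from the endpoints of the intervals $I_j$, an infinite endpoint meaning an open branch.
\end{remark}

\subsection{Extensions}

We fix once and for all a flux-controlled memristor with characteristic $\hat Q$.

\begin{assumption}\label{as:Q}
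The function $\hat Q\in C^\infty(\R)$ is nondecreasing, vanishes at $0$ and is not linear.
\end{assumption}

A \emph{cell} is a capacitor of any positive value in parallel with a copy of this memristor. An \emph{extension} of $\fN$ is obtained by attaching finitely many cells, each by one terminal, to a capacitor terminal of $\fN$, and then placing resistors of either sign between capacitor terminals so as to change $G$. Precisely, it is the system (\ref{SE}) with $x$, $C$, $f$, $B$, $G$ replaced by
\[
\tilde x=\binom{x}{z},\quad \tilde C=\begin{pmatrix}C&0\\0&C'\end{pmatrix},\quad
\tilde f=\binom{f(x)}{(\hat Q(z_i))_i},\quad \tilde B=\binom{B}{0},\quad \tilde G,
\]
where $C'$ is positive diagonal, $\tilde G$ is any symmetric matrix, and $(a,b)$ is arbitrary. An extension only adds zero columns to $K(D)$, so it has the same $\nu$ and $\kappa$ as $\fN$.

Any symmetric increment $G'$ of the conductance matrix can indeed be built from two-terminal resistors. If $A$ is the node-capacitor incidence matrix, then $AG'A^\top$ is symmetric with zero row sums. It is therefore the nodal matrix of a resistor network, and this network draws the charges $G'\tilde x$ at the capacitor ports. If the capacitors of $\fN$ form a connected subgraph, for instance if they are grounded, the extension also meets the topological assumptions of \cite{DM26b}. Our proofs use only the form (\ref{SE}).

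\section{Realization of Vector Fields}
\label{sect:real}

Throughout, $M$ is a smooth closed (compact, without boundary) manifold and $X$ is a $C^1$ vector field on $M$. We call $X$ \emph{nondegenerate} if its linearization at each EP is invertible. Let $c(X)$ be the largest number of conjugate pairs of nonreal eigenvalues at an EP, counted with multiplicity. A field without EPs is nondegenerate and has $c(X)=0$.

Let $F$ be a $C^1$ vector field with flow $\phi_t$. A closed invariant $C^1$ submanifold $\cN$ is \emph{normally attracting} if, for some $t>0$ and at every point of $\cN$,
\[
\|D\phi_t^{\perp}\|\cdot\max\{1,\|(D\phi_t|_{T\cN})^{-1}\|\}<1 ,
\]
where $D\phi_t^\perp$ is the map induced on the normal (quotient) bundle. Such a manifold attracts a neighborhood of itself.

\begin{definition}
We say that $F$ \emph{$\delta$-realizes} $X$ if there are a normally attracting manifold $\cN$, a $C^2$ map $\pi$ from a neighborhood of $\cN$ to $M$ that restricts to a diffeomorphism $\cN\to M$, and a constant $\tau>0$, such that
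\[
\|\tau\,\pi_*(F|_{\cN})-X\|_{C^1}<\delta .
\]
A family of systems \emph{realizes} $X$ if, for every $\delta>0$, one of its members $\delta$-realizes $X$.
\end{definition}

Smooth changes of variables and constant rescalings of time do not affect this property. We shall use the persistence theory of \cite{Fen71,Fen79,HPS77} in the following form, derived in Appendix~A.

\begin{lemma}\label{lem:fen}
1) If $F$ $\delta$-realizes $X$, so does every field sufficiently $C^1$-close to $F$ near $\cN$.

2) Let $S\subset\R^n$ be a smooth submanifold consisting of zeros of a smooth field $F_0$. Suppose that, at each point of $S$, the matrix $DF_0$ has $n-\dim S$ eigenvalues with negative real part. Let $F_\eps\to F$ in $C^1$ on compact sets as $\eps\to0^+$. Define the \emph{reduced field} on $S$ as the projection of $F$ onto $TS$ along the range of $DF_0$. If the reduced field $\delta$-realizes $X$, so does $\eps^{-1}F_0+F_\eps$ for all small $\eps>0$.
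\end{lemma}

\section{Convergence for $\nu\le1$}
\label{sect:conv}

Write the mixed potential of (\ref{SE}) as $\cP(x,y)=U(x)+x^\top By-V(y)$, where $\nabla U=Gx+f(x)-a$, $\nabla V=Ry+g(y)-b$ and $V(0)=0$. Then $C\dot x=-\partial_x\cP$ and $L\dot y=\partial_y\cP$.

\begin{theorem}\label{th:conv}
Suppose that Assumption~\ref{as:R} holds and that $\nu\le1$. Then every bounded solution of $\fN$, or of any extension of $\fN$, converges to the set of EPs, and the capacitor voltages and inductor currents tend to zero. The limit is a single EP if the EPs are isolated. All solutions are bounded if the function $U$ of the circuit under consideration is radially unbounded.
\end{theorem}

\begin{proof}
Extensions satisfy the same hypotheses, so it suffices to treat (\ref{SE}). Since $V$ is uniformly convex, $\cP(x,\cdot)$ has a unique maximum point $y^*(x)=(\nabla V)^{-1}(B^\top x)$, which is a $C^1$ function of $x$. Put
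\[
\Phi(x)=\cP(x,y^*(x)),\qquad e=y-y^*(x),\qquad \cP^*=2\Phi-\cP .
\]
Along a solution we have
\[
\nabla\Phi=-C\dot x-Be,\qquad L\dot y=-(R+D)e,
\]
where $D\in\cD$ has entries $d_j=\int_0^1g_j'(y^*_j+se_j)\,ds$. With $\xi=C^{1/2}\dot x$, $\eta=L^{1/2}\dot y$ and $K=K(D)$, this gives
\begin{equation}\label{diss}
\dot\cP^*=-|\xi|^2-|\eta|^2+2\eta^\top K\xi=-|\xi-K^\top\eta|^2-\big(|\eta|^2-|K^\top\eta|^2\big)\le0 .
\end{equation}
Also $\cP^*=\Phi+(\Phi-\cP)\ge U(x)+c_0|e|^2$ for some $c_0>0$, which proves the last assertion.

Consider a solution contained in the $\omega$-limit set of a bounded solution. Both terms on the right of (\ref{diss}) vanish along it, so $\xi=K^\top\eta$ and $|K^\top\eta|=|\eta|$. As $\|K\|_2\le1$, we get $K\xi=KK^\top\eta=\eta$, that is, $B^\top\dot x=(R+D)\dot y$. Differentiating the second equation in (\ref{SE}) now yields
\begin{equation}\label{ydd}
L_j\ddot y_j=(d_j-g_j'(y_j))\,\dot y_j .
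\end{equation}

We claim that the right side is zero. This is clear if $\dot y_j=0$ or $e_j=0$, so suppose that neither vanishes. For every $D'\in\cD$,
\[
|C^{-1/2}Be|=|K(D')^\top L^{-1/2}(R+D')e|\le|L^{-1/2}(R+D')e| ,
\]
and equality holds for $D'=D$. Hence $d_j$ minimizes $d\mapsto|(Re)_j+de_j|$ on $I_j$. This function has nonzero value and nonzero derivative at $d_j$, so $d_j$ is an endpoint of $I_j$. But $d_j$ is the mean of $g_j'$ between $y_j^*$ and $y_j$. Therefore $g_j'$ equals $d_j$ on that whole segment, and the claim follows.

By (\ref{ydd}), $\ddot y=0$. Boundedness gives $\dot y=0$, and then $\xi=K^\top\eta=0$. The $\omega$-limit set is thus a connected set of EPs, which proves the remaining assertions.
\end{proof}

\section{Universality for $\nu>1$}
\label{sect:univ}

\begin{theorem}\label{th:univ}
Suppose that Assumptions~\ref{as:R} and \ref{as:Q} hold and that $\nu>1$. Then the extensions of $\fN$ realize every nondegenerate vector field $X$ on a closed manifold with $c(X)\le\kappa$. In particular, they realize every vector field without EPs.
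\end{theorem}

The theorem follows by applying Propositions~\ref{pr:nf}, \ref{pr:core} and \ref{pr:synth} below in turn, with $k=\kappa$. The first realizes $X$ in the \emph{normal form}
\begin{equation}\label{NF}
\dot u=v,\qquad \dot v=2v-\partial_uW(u,z),\qquad \dot z=-\partial_zW(u,z),
\end{equation}
where $u,v\in\R^k$, $z\in\R^n$ and $W$ is smooth. This describes $k$ masses with negative friction coupled to $n$ overdamped variables. The second proposition obtains (\ref{NF}) from $\fN$ by means of a nonlinear reciprocal multiport. The third replaces the multiport by resistors and cells.

\subsection{Universality of the Normal Form}

\begin{prop}\label{pr:nf}
Let $k\ge1$, and let $X$ be nondegenerate with $c(X)\le k$. Then the systems (\ref{NF}), with $n$ and $W$ arbitrary, realize $X$.
\end{prop}

We first prepare $X$. Let $M_0$ be its finite set of EPs. Near each EP, replace $X$ by its linear part, using a cutoff at a small scale. Make the eigenvalues simple by slightly shifting the diagonal blocks of a real Schur form, and smooth the field elsewhere. These changes are $C^1$-small, create no new EP and preserve $c(X)$. Finally multiply $X$ by a small positive constant. It therefore suffices to treat the case where:
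\begin{itemize}
\item $X$ is smooth, and is linear with simple eigenvalues in a chart centered at each EP;
\item the flow of $X$ satisfies $\|D\phi_t\|\le e^{|t|/4}$ for all real $t$, so that $|\mathrm{Re}\,\lambda|\le1/4$ for each eigenvalue $\lambda$ at an EP.
\end{itemize}

Let $N=M\times\R^k\times\R^k$, with points $q=(p,w,w')$, and identify $M$ with $\{w=w'=0\}$. Vector fields act on functions by differentiation. On $N$ consider
\[
Z=(X(p),-w,-2w'),\qquad u=u_0(p)+w+w',
\]
where $u_0:M\to\R^k$ is to be chosen. We seek $u_0$, a function $W$, a symmetric $2$-tensor $h$ and vector fields $E=(E_1,\dots,E_k)$, all smooth, with three properties:
\begin{itemize}
\item[(C1)] $h(Z,\cdot)=\theta$, where $\theta=(Zu-Z^2u)^\top du-dW$;
\item[(C2)] $du(E)=I$, $d(Zu)(E)=4I$, and $dw(E)$ is a positive diagonal matrix;
\item[(C3)] at points of $M$, $h$ is positive semidefinite with kernel spanned by $E_1,\dots,E_k$.
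\end{itemize}
Property (C1) will make a copy of $M$ invariant, and the other two will make it attracting. Note that on $M$
\begin{equation}\label{thetaZ}
\theta(Z)=|Xu_0|^2-X\psi,\qquad\text{where }\ \psi=W|_M+\tfrac12|Xu_0|^2 .
\end{equation}
We construct these objects first near the EPs, where the bound on $c(X)$ is used.

\begin{lemma}\label{lem:local}
Over the chart at each EP, (C1)--(C3) can be satisfied with $u_0$ linear, $W$ a quadratic form, and $h$, $E$ constant.
\end{lemma}

\begin{proof}
The linear field $X$ splits into invariant lines and at most $k$ invariant planes with nonreal eigenvalues. We work factor by factor and add the resulting $h$ and $W$. On a line with coordinate $p$ and eigenvalue $\lambda$, take $h=dp^2$ and $W=-\lambda p^2/2$.

For $j=1,\dots,k$, form a factor from the coordinates $w_j,w_j'$ and the $j$-th plane, if there is one. Let the $j$-th component of $u_0$ be a nonzero linear form on that plane, or zero if there is no plane. We drop the index $j$. On this factor $Z$ has characteristic polynomial $P$, and we define a second polynomial $Q$ as follows. If there is no plane,
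\[
P=(s+1)(s+2),\qquad Q=s+7 .
\]
If there is a plane with eigenvalues $\lambda,\bar\lambda$, put $\beta=(1-2\,\mathrm{Re}\,\lambda)/3\in(0,1)$ and
\[
P=(s+1)(s+2)(s-\lambda)(s-\bar\lambda),\qquad Q=\prod_{i=1}^3(s+i+\beta).
\]
In both cases the roots $q_i$ of $Q$ are real, simple and not roots of $P$, and
\begin{equation}\label{pf}
\frac{(s+3)P(s)}{Q(s)}=s^2-s+\gamma-\sum_i\frac{r_i}{s-q_i},\qquad \gamma\in\R,\quad r_i>0 .
\end{equation}
In the first case the quotient is $s^2-s+18-120/(s+7)$. In the second, the coefficient of $s$ is $-2\,\mathrm{Re}\,\lambda-3\beta=-1$, and at $q_i=-i-\beta$ we find
\[
r_i=\beta\,|q_i-\lambda|^2\prod_{l\in\{1,2,3\}\setminus\{i\}}\frac{l-i-\beta}{l-i}>0 .
\]

Regard $Z$ as an operator on linear forms, and define $\zeta_i=(Z-q_i)^{-1}u$. Since $P(Z)u=0$, identity (\ref{pf}) gives $Zu-Z^2u=\gamma u-\sum r_i\zeta_i$. Put
\[
h=\sum r_i\,d\zeta_i^2,\qquad W=\tfrac12\gamma u^2-\sum r_i\big(u\zeta_i+\tfrac12q_i\zeta_i^2\big).
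\]
As $Z\zeta_i=u+q_i\zeta_i$, we obtain $dW=(Zu-Z^2u)\,du-h(Z,\cdot)$, which is (C1).

Next write $u=\sum_\sigma u_\sigma$, where $\sigma$ runs over the roots of $P$ and $Zu_\sigma=\sigma u_\sigma$. All $u_\sigma$ are nonzero, so they form a basis of the complex linear forms. Define $E$ by $u_\sigma(E)=Q(\sigma)/P'(\sigma)$. This vector is real, by symmetry under conjugation. By (\ref{pf}),
\[
\sum_\sigma\frac{u_\sigma(E)}{s-\sigma}=\frac{Q(s)}{P(s)}=\frac1s+\frac4{s^2}+O(s^{-3})\qquad(s\to\infty).
\]
Hence $u(E)=1$ and $(Zu)(E)=4$. Moreover $w(E)=Q(-1)/P'(-1)>0$, so (C2) holds. Setting $s=q_i$ in the first equality gives $\zeta_i(E)=0$.

Finally, the $\zeta_i$ are independent. Indeed, if $\sum\alpha_i\zeta_i=0$, then $\sum\alpha_i/(s-q_i)$ vanishes at all roots of $P$. Its numerator has degree less than $\deg P$, so all $\alpha_i$ are zero. There are $\deg P-1$ forms $\zeta_i$, so the kernel of $h$ is exactly $\R E$. This is (C3).
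\end{proof}

Let $\psi_0$ be the quadratic form that (\ref{thetaZ}) assigns to these local data. By (C2) and (C3), $h$ is positive definite on $TM$. Since $X$ is nondegenerate, in each chart
\begin{equation}\label{locpos}
|Xu_0|^2-X\psi_0=h(X,X)\ge c_1|p|^2,\qquad c_1>0 .
\end{equation}
The next lemma extends this inequality to all of $M$, whatever the recurrence of $X$.

\begin{lemma}\label{lem:global}
There are smooth maps $u_0:M\to\R^k$ and $\psi:M\to\R$ that agree near $M_0$ with the local $u_0$ and $\psi_0$, and satisfy $X\psi<|Xu_0|^2$ on $M\setminus M_0$.
\end{lemma}

\begin{proof}
Let $m=\dim M$. Let $O$ be a union of small open coordinate balls around the EPs, empty if there are none. Let $\chi\ge0$ be a smooth function vanishing exactly on $\bar O$. Extend $u_0$ and $\psi_0$ smoothly from a neighborhood of $\bar O$ to $M$.

We first arrange that $Xu_0,\dots,X^{m+1}u_0$ have no common zero outside $\bar O$. Embed $M$ in a Euclidean space, and add $\chi\Pi$ to the first component of $u_0$, where $\Pi$ is a polynomial of degree at most $m+1$. For $p\notin\bar O$ the linear map
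\[
\Pi\mapsto\big(X^j(\chi\Pi)(p)\big)_{j=1}^{m+1}\in\R^{m+1}
\]
is onto. To see this, choose an affine function $\ell$ with $\ell(p)=0$ and $X\ell(p)\ne0$. The powers $\ell,\dots,\ell^{m+1}$ then give a triangular matrix with nonzero diagonal. Consequently, the pairs $(\Pi,p)$ for which all $m+1$ derivatives of the modified component vanish form a submanifold of codimension $m+1>m$. Its projection to the space of polynomials has measure zero, and we choose $\Pi$ outside this projection.

Consider the compact sets
\[
\Sigma_j=\{p\in M\setminus O:\ Xu_0(p)=\dots=X^ju_0(p)=0\}.
\]
We show by descending induction on $j$ that some smooth $\psi_1$, equal to $\psi_0$ on $\bar O$, has $X\psi_1<0$ on $\Sigma_j$. By (\ref{locpos}), this inequality is automatic on $\Sigma_1\cap\partial O$. Since $\Sigma_{m+1}\subset\partial O$, we can start with $\psi_1=\psi_0$. Suppose that $X\psi_1<0$ on $\Sigma_{j+1}$. The function
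\[
\omega_j=-\chi\,(X^ju_0)^\top X^{j+1}u_0
\]
vanishes on $\bar O$ and satisfies $X\omega_j=-\chi|X^{j+1}u_0|^2\le0$ on $\Sigma_j$. The compact set $\Sigma_j\cap\{X\psi_1\ge0\}$ meets neither $\Sigma_{j+1}$ nor $\partial O$, so $X\omega_j<0$ on it. Adding a large multiple of $\omega_j$ to $\psi_1$ completes the step.

We now have $X\psi_1<0$ on $\Sigma_1$. By compactness, $\eps X\psi_1<|Xu_0|^2$ on $M\setminus O$ for some $\eps\in(0,1)$. Put $\psi=\rho\psi_1$, where $\rho:M\to[\eps,1]$ equals $\eps$ near $M\setminus O$ and equals $1$ near $M_0$. In the balls, take $\rho$ to be a slowly varying function of $\log|p|$. Since $X$ is linear there, $\sup|X\rho|$ can be made as small as we wish. On $O$, (\ref{locpos}) gives
\[
|Xu_0|^2-X\psi\ \ge\ \eps c_1|p|^2-|X\rho|\,|\psi_0| ,
\]
which is then positive for $p\ne0$.
\end{proof}

\begin{lemma}\label{lem:data}
Properties (C1)--(C3) can be satisfied on a neighborhood of $M$ in $N$.
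\end{lemma}

\begin{proof}
Take $u_0$ and $\psi$ from Lemma~\ref{lem:global}. The fields $E_j=6\,\partial_{w_j}-5\,\partial_{w_j'}$ satisfy (C2) everywhere. Since (C2) is a convex condition, a partition of unity gives fields $E$ that satisfy it and equal the local ones near $M_0$.

Put $W=\psi(p)-\frac12|Xu_0(p)|^2+\alpha(p)^\top w$. Since $dw(E)$ is invertible, there is a unique smooth $\alpha$ for which $\theta(E)=0$ along $M$. Near $M_0$, the local function $W$ has the same values on $M$, and it also gives $\theta(E)=h(Z,E)=0$. We interpolate between the two with a cutoff. Because they agree on $M$, the derivative of the cutoff does not contribute to $dW$ there. We obtain a function $W$, equal to the local one near $M_0$, such that
\[
\theta(E)=0\ \text{ on }M,\qquad \theta(Z)>0\ \text{ on }M\setminus M_0 .
\]

It follows that $Z,E_1,\dots,E_k$ are independent and $\theta(Z)>0$ on an open neighborhood of $M\setminus M_0$. There define
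\[
h=\frac{\theta\otimes\theta}{\theta(Z)}+h_1,
\]
where $h_1$ is the squared length, in an auxiliary metric, of the component orthogonal to $Z,E_1,\dots,E_k$. This tensor satisfies (C1) and (C3). Both conditions are convex in $h$, so a partition of unity joins it to the local tensors near $M_0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pr:nf}]
By (C2) and (C3), $\bar h=h+|du|^2$ is positive definite along $M$. Replace $N$ by a neighborhood of $M$ on which $\bar h$ is a Riemannian metric. By Nash's theorem \cite{Nash56}, there is a smooth isometric embedding $\iota:(N,\bar h)\to\R^n$ for some $n$. Identify $N$ with its image under $(u,\iota):N\to\R^k\times\R^n$. After shrinking $N$, extend $W$ smoothly to $\R^k\times\R^n$. Let $\Psi$ be a smooth function that equals half the squared distance to $N$ in a tubular neighborhood of $N$.

Consider (\ref{NF}) with the potential $W+\Psi/\eps$. We apply Lemma~\ref{lem:fen}, with variables ordered as $(u,v,z)$, to
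\[
F_0=(0,-\partial_u\Psi,-\partial_z\Psi),\qquad S=\{(u,v,z):(u,z)\in N\}.
\]
The range of $DF_0$ consists of the vectors $(0,n_1,n_2)$ with $(n_1,n_2)$ normal to $N$. On this range, $DF_0$ sends $(n_1,n_2)$ to the normal component of $-(0,n_2)$. This is a symmetric operator with quadratic form $-|n_2|^2$. It is negative definite, because $u:N\to\R^k$ is a submersion and so no nonzero normal vector has $n_2=0$. The eigenvalue hypothesis of Lemma~\ref{lem:fen} therefore holds.

The reduced field is determined by the conditions that $\dot u=v$ and that $(\dot v-2v+\partial_uW,\ \dot z+\partial_zW)$ be normal to $N$. In the coordinates $(q,v)$ of $S$ these read
\[
du(\dot q)=v,\qquad \bar h(\dot q,\cdot)+(\dot v-2v)^\top du+dW=0 .
\]
Put $\eta=v-Zu$. By (C1), the equations become
\[
du(\dot q-Z)=\eta,\qquad \bar h(\dot q-Z,\cdot)+(\dot v-Z^2u-2\eta)^\top du=0 .
\]
Thus $\dot q-Z$ and $\dot v-Z^2u$ are linear in $\eta$, with coefficients depending smoothly on $q$. In particular $\cN=\{w=w'=\eta=0\}$ is invariant and carries exactly the field $X$.

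At points $q\in M$, (C2) and (C3) give $\bar h(E\eta,\cdot)=\eta^\top du$. So the solution there is $\dot q-Z=E\eta$ and $\dot v-Z^2u=\eta$, whence
\[
\dot\eta=(\dot v-Z^2u)-d(Zu)(\dot q-Z)=\eta-4\eta=-3\eta .
\]
The linearized equations normal to $\cN$ are therefore
\[
\dot\eta=-3\eta,\qquad \dot w=-w+dw(E)\eta,\qquad \dot w'=-2w'+dw'(E)\eta .
\]
Their solutions are $O(e^{-t})$, while tangent vectors contract no faster than $e^{-t/4}$. Hence $\cN$ is normally attracting, and Lemma~\ref{lem:fen} completes the proof.
\end{proof}

\subsection{From the Normal Form to the Circuit}

Consider the systems
\begin{equation}\label{GE}
\begin{split}
C\dot x&=-f(x)-By-\partial_xU(x,z),\qquad C'\dot z=-\partial_zU(x,z),\\
L\dot y&=B^\top x-Ry-g(y)+b ,
\end{split}
\end{equation}
where $C,L,B,R,f,g$ belong to $\fN$. The dimension of $z$, the positive diagonal matrix $C'$, the vector $b$ and the smooth function $U$ are now free. Let $\Upsilon$ be a primitive of $\hat Q$. The extensions of $\fN$ are precisely the systems (\ref{GE}) with
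\begin{equation}\label{target}
U=(\text{polynomial of degree at most }2)+\sum_i\Upsilon(z_i).
\end{equation}

\begin{prop}\label{pr:core}
Suppose that Assumption~\ref{as:R} holds and that $1\le k\le\kappa$. If a system (\ref{NF}) $\delta$-realizes $X$, so does a system (\ref{GE}).
\end{prop}

\begin{proof}
Choose $\bar y$ so that $K(D)$ has at least $k$ singular values greater than one at $D=g'(\bar y)$, and write $R_D=R+D$. There is then an $n_C\times k$ matrix $T$ of rank $k$ such that $Y=R_D^{-1}B^\top T$ satisfies
\[
Y^\top LY>T^\top CT .
\]
In particular $Y$ has rank $k$. Multiplying $T$ on the right by an invertible matrix, we arrange that $Y^\top LR_D^{-1}LY=I$. For small $\eps>0$ we can write
\[
\Gamma:=Y^\top LY-2\eps I=T^\top CT+\Theta^\top\Theta
\]
with a $k\times k$ matrix $\Theta$. The idea is to add the capacitance $\Theta^\top\Theta$, so that the magnetic energy exceeds the electric energy by only a small amount. This remainder produces the negative friction.

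\emph{Step 1.} Consider the auxiliary system
\begin{equation}\label{aux}
\begin{split}
\Gamma\dot u&=Y^\top R_D(Yu-y)-\eps^2\partial_uW,\qquad \eps\dot z=-\eps^2\partial_zW,\\
L\dot y&=R_D(Yu-y).
\end{split}
\end{equation}
Put $r=(Yu-y)/\eps$, and in this step let a prime denote differentiation with respect to $\eps t$. Then
\[
\Gamma u'=Y^\top R_Dr-\eps\,\partial_uW,\qquad z'=-\partial_zW,\qquad \eps r'=Yu'-L^{-1}R_Dr .
\]
This has the form in Lemma~\ref{lem:fen}. The only nonzero component of $F_0$ is the $r$-component $-\Xi R_Dr$, where
\[
\Xi=L^{-1}-Y(Y^\top LY)^{-1}Y^\top .
\]
The matrix $L^{1/2}\Xi L^{1/2}$ is the orthogonal projector onto the complement of the range of $L^{1/2}Y$. Hence $\Xi$ is positive semidefinite, and $\Xi R_D$ is diagonalizable with nonnegative eigenvalues. The range of $\Xi R_D$ is $\ker(Y^\top L)$, and its kernel consists of the vectors $r=R_D^{-1}LYv$ with $v\in\R^k$.

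Let $S$ be the zero set of $F_0$. By our normalization, $v=Y^\top Lr$ on $S$. We use this formula to define $v$ everywhere. The projection onto $S$ along the range of $DF_0$ then preserves $u$, $v$ and $z$. We have exactly
\[
\eps v'=(\Gamma+2\eps I)u'-Y^\top R_Dr=\eps\,(2u'-\partial_uW),
\]
and $u'\to v$ on $S$ as $\eps\to0$. The reduced field is thus (\ref{NF}). We fix $\eps$ so small that (\ref{aux}) $\delta$-realizes $X$.

\emph{Step 2.} Add $k$ unit capacitors with fluxes $z_0\in\R^k$. Let $u(x)$ be a linear left inverse of $T$. Let $\Psi(x,z_0)$ be half the squared distance to the subspace $\{(Tu,\Theta u):u\in\R^k\}$, and set
\begin{equation}\label{U1}
U_1=-\tfrac12u(x)^\top Y^\top R_DY\,u(x)+\eps^2W(u(x),z)+\Lambda\Psi(x,z_0).
\end{equation}
Consider
\begin{equation}\label{lin}
\begin{split}
C\dot x&=-\partial_xU_1-By,\qquad \dot z_0=-\partial_{z_0}U_1,\qquad \eps\dot z=-\partial_zU_1,\\
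L\dot y&=B^\top x-R_Dy .
\end{split}
\end{equation}
Lemma~\ref{lem:fen} applies with small parameter $1/\Lambda$ and $S=\{\Psi=0\}$. The reduced field is found by multiplying the first equation by $T^\top$, the second by $\Theta^\top$, and adding, since this combination eliminates $\Psi$. As $B^\top T=R_DY$, the result is (\ref{aux}). So (\ref{lin}) $\delta$-realizes $X$ for large $\Lambda$.

\emph{Step 3.} Absorb $z_0$ into $z$. In (\ref{GE}) take the capacitances of (\ref{lin}), $b=R\bar y+g(\bar y)$, and
\[
U=\sigma^2U_1(x/\sigma,z/\sigma)-x^\top\big(B\bar y+f(0)\big)-\tfrac12x^\top f'(0)x .
\]
Since $f$ and $g$ are $C^1$, this system, written in the variables $(x,z,y-\bar y)/\sigma$, tends to (\ref{lin}) in $C^1$ on compact sets as $\sigma\to0$. Part 1) of Lemma~\ref{lem:fen} concludes the proof.
\end{proof}

\subsection{Synthesis with One Type of Memristor}

\begin{prop}\label{pr:synth}
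Suppose that Assumption~\ref{as:Q} holds. If a system (\ref{GE}) $\delta$-realizes $X$, so does an extension of $\fN$.
\end{prop}

\begin{proof}
Write $s=(x,z)$. Call a smooth function $U(s)$ \emph{good} if (\ref{GE}) $\delta$-realizes $X$ for some $C'$ and $b$. Only the values of $U$ on a large closed ball matter, and the statements below refer to such a ball. We use three rules.

\emph{Approximation.} A smooth function sufficiently $C^2$-close to a good one is good, by part 1) of Lemma~\ref{lem:fen}.

\emph{Minimization.} Suppose that $\tilde U(s,\cdot)$ has a nondegenerate local minimum at $w^*(s)$, depending smoothly on $s$, and that $\tilde U(s,w^*(s))$ is good. Then $\tilde U(s,w)$ is good. Indeed, give the new variables $w$ the capacitance $\eps$, and apply part 2) of Lemma~\ref{lem:fen} with $S=\{w=w^*(s)\}$.

\emph{Substitution.} Suppose that $(s,w)\mapsto(s,r(s,w))$ is a diffeomorphism, and that the restriction of a smooth function $\Pi(s,w)$ to $\{r=0\}$ is a good function of $s$. Then $\Pi+\frac{\Lambda}{2}|r|^2$ is good for large $\Lambda$. Indeed, in the coordinates $(s,r)$ the critical point equation is $r=-\Lambda^{-1}\partial_r\Pi$. The implicit function theorem gives a nondegenerate local minimum with $r=O(1/\Lambda)$ in $C^2$. Its value tends in $C^2$ to the restriction of $\Pi$, so the first two rules apply.

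We now bring a good function into the form (\ref{target}). After each step, the new variables are absorbed into $z$.

\emph{Step 1: degree four.} By approximation, some polynomial is good. Introduce a variable $w_i$ for each monomial of degree between two and the degree of this polynomial, in order of increasing degree. Each such monomial is a product of two earlier variables; let $r_i$ be $w_i$ minus this product. The map $(s,w)\mapsto(s,r)$ is a triangular diffeomorphism, and the polynomial is the restriction to $\{r=0\}$ of an affine function. By substitution, a polynomial of degree at most four is good.

\emph{Step 2: positive fourth powers.} Recall that the $d$-th powers of linear forms span the homogeneous polynomials of degree $d$. So the quartic part is a sum of terms $\pm\ell^4$ with $\ell$ linear. Replace each term $-\ell^4$ by $w^2-2w\ell^2$, with a new variable $w$. The minimum over $w$ is $-\ell^4$. By minimization, we get a good function of the form
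\[
(\text{polynomial of degree at most }2)+\sum_i\ell_i^3+\sum_j\tilde\ell_j^{\,4},
\]
where all $\ell_i$ and $\tilde\ell_j$ are linear forms.

\emph{Step 3: the given characteristic.} Since $\hat Q$ is not linear, $\hat Q''(t_1)\ne0$ for some $t_1$. Also $\hat Q'''(t_2)>0$ for some $t_2$. Otherwise $\hat Q'$ would be concave and nonnegative on $\R$, hence constant. By Taylor's formula, up to polynomials in $t$ of degree at most two,
\begin{align*}
n\,\Upsilon(t_1+n^{-1/3}t)&\longrightarrow \hat Q''(t_1)\,t^3/6,\\
n\,\Upsilon(t_2+n^{-1/4}t)+n\,\Upsilon(t_2-n^{-1/4}t)&\longrightarrow \hat Q'''(t_2)\,t^4/12
\end{align*}
in $C^2$ on compact sets, as the integer $n$ tends to infinity. Take for $t$ suitable real multiples of $\ell_i$ and $\tilde\ell_j$, and read the factor $n$ as $n$ repeated terms. By approximation, we get a good function that is a polynomial of degree at most two plus a finite sum $\sum_i\Upsilon(A_i(s))$, with each $A_i$ affine.

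\emph{Step 4: cells.} Apply substitution with $r_i=w_i-A_i(s)$, replacing $\Upsilon(A_i(s))$ by $\Upsilon(w_i)$. The added term $\frac\Lambda2|r|^2$ has degree two.

\emph{Step 5: the remaining capacitors.} If a new variable $z_i$ has no memristor yet, add $\Upsilon(\sigma z_i)-\Upsilon(0)$, which is $C^2$-small for small $\sigma>0$. Then take $\sigma z_i$ as the variable and $C'_i/\sigma^2$ as its capacitance. The potential now has the form (\ref{target}).
\end{proof}

This completes the proof of Theorem~\ref{th:univ}.

\section{Classification and Number of Inductors}
\label{sect:count}

\begin{theorem}\label{th:class}
Let $X$ be a nondegenerate vector field on a closed manifold.

1) Suppose that Assumptions~\ref{as:R} and \ref{as:Q} hold and that $\kappa=n_L\ge1$, as is the case when $n_L=1$ and $\nu>1$. Then the extensions of $\fN$ realize $X$ if and only if $c(X)\le n_L$.

2) If $X$ has a hyperbolic periodic orbit, the least $n$ such that the RLCM circuits with $n$ inductors realize $X$ is $\max\{1,c(X)\}$.
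\end{theorem}

\begin{proof}
We first recall a standard argument from indefinite linear algebra \cite{GLR05}. Let $A$ be the Jacobian matrix of any system (\ref{SE}) at an EP, and let $J=\mathrm{diag}(C,-L)$. Then $JA$ is symmetric. Hence generalized eigenspaces of $A$ for eigenvalues $\lambda$ and $\mu$ are $J$-orthogonal unless $\lambda=\bar\mu$. The Hermitian form $x^*Cx-y^*Ly$ therefore vanishes on the sum of the generalized eigenspaces with $\mathrm{Im}\,\lambda>0$. This sum meets $\{y=0\}$ only at zero, so its dimension is at most $n_L$.

A field sufficiently $C^1$-close to $X$ has an EP near each EP of $X$, with at least as many nonreal eigenvalues. If such a field is carried by an invariant manifold of (\ref{SE}), these eigenvalues are, up to a positive factor, eigenvalues of $A$. So circuits with $n_L$ inductors can realize $X$ only if $c(X)\le n_L$. With Theorem~\ref{th:univ}, this proves 1).

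A circuit without inductors is a gradient system, while a hyperbolic periodic orbit survives $C^1$-small perturbations. This gives the lower bound $\max\{1,c(X)\}$ in 2). For the upper bound, take $n=\max\{1,c(X)\}$ series RLC loops with grounded capacitors, each with $R>0$ and $L>R^2C$. This circuit has $\kappa=n$, and Theorem~\ref{th:univ} applies.
\end{proof}

\section{Discussion}
\label{sect:disc}

\begin{remark}[Relation to earlier work]\label{rem:credit}
For $g=0$ and $\nu<1$, Theorem~\ref{th:conv} is essentially \cite[Th.~3]{BM64} as applied in \cite{DM26b}, and $\cP^*$ is the function used there. Its expression through $\Phi=\max_y\cP$ is familiar in minimax optimization; see, e.g., \cite{YKH20}. Realizing vector fields on invariant manifolds follows the approach of \cite{FP90,Pol95,Vak00}. The passage from a one-form that is positive on the flow to a metric, and then to a Euclidean system by Nash's theorem, is taken from Tao \cite{Tao17}. He applied it to conservative systems and to flows without EPs; see also \cite{BCF12}. The induction in Lemma~\ref{lem:global} adapts a known way of making Lyapunov functions strict \cite{MM09}. What we add is the reduction to (\ref{NF}) for every $\nu>1$, the treatment of EPs and of attraction through (C1)--(C3), and the synthesis from one device.
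\end{remark}

\begin{remark}[What one inductor can do]
Let $n_L=1$ and $\nu>1$. The condition $c(X)\le1$ is automatic if $\dim M\le3$. In any dimension, the product of an arbitrary field with a rotation of the circle has no EPs and is therefore realized. By structural stability, every Anosov flow is reproduced exactly, up to orbit equivalence, as an attractor. Suspensions of hyperbolic toral automorphisms thus give chaotic attractors with any number of unstable directions.
\end{remark}

\begin{remark}[Robustness]
By Lemma~\ref{lem:fen}, $\delta$-realization survives small changes of the circuit parameters and of $(a,b)$, and $C^1$-small changes of the characteristics. The realized dynamics is therefore observed on an open set of initial voltages, currents and memristor states.
\end{remark}

\begin{remark}[Scope]
Theorem~\ref{th:univ} concerns the family of extensions. A particular circuit with $\nu>1$ may well converge. The attracting manifold need not attract all solutions. We give no bound on the number of cells or on the spread of the component values.
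\end{remark}

The second convergence criterion of \cite[Th.~5]{BM64}, used in \cite[Th.~6]{DM26b}, limits the active resistors. For a single inductor that sees a resistance $R>0$, it gives convergence of bounded solutions when $\tilde G+(R/L)\tilde C$ is positive definite. If the memristors can be chosen freely, this bound too borders on universality.

\begin{prop}\label{pr:act}
Let $\fN$ be a series RLC loop with $R>0$ and $L>R^2C$. Let $X$ be nondegenerate with $c(X)\le1$, and let $\delta>0$. If the cells may contain different, freely chosen smooth passive memristors, then some extension $\delta$-realizes $X$ and has $\tilde G+(R/L+\delta)\tilde C$ positive definite.
\end{prop}

\begin{proof}
By approximation, the potential $W$ given by Proposition~\ref{pr:nf} can be taken to be a polynomial, hence a sum of polynomials in single linear forms $\ell_i$. Cut these off outside the relevant range, and add and subtract quadratics. We obtain $W=W_2+\sum\Upsilon_i(\ell_i)$, where $\deg W_2\le2$, $\Upsilon_i'(0)=0$ and $\Upsilon_i''\ge1$.

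Follow the proof of Proposition~\ref{pr:core}, omitting Step 3 since $\fN$ is linear. Take the Hessian form of (\ref{U1}) without the terms $\Upsilon_i$, and add $R/L+\delta$ times the capacitance form $Cx^2+z_0^2+\eps|z|^2$. On $\{\Psi=0\}$ the result is
\[
\big(\delta LY^2+O(\eps)\big)u^2+\eps(R/L+\delta)|z|^2+O(\eps^2)(u^2+|z|^2),
\]
which is positive definite for small $\eps$. The full form is then positive definite for large $\Lambda$. Finally apply Steps 4 and 5 of Proposition~\ref{pr:synth}, using the characteristics $\eps^2\Upsilon_i'$ in Step 4. They add a positive semidefinite term to $\tilde G$, give the new variables positive capacitances, and rescale variables. Definiteness is preserved.
\end{proof}

\section{Examples}
\label{sect:ex}

\subsection{Example 1}

The first example of \cite{DM26b} has $g=0$ and
\[
C=\mathrm{diag}(0.1,\,0.25,\,0.2),\quad L=k_L\,\mathrm{diag}(1.5,\,1),\quad R=\tfrac12I,\quad B^\top=-(I\ \ 0).
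\]
The singular values of $K$ are $\sqrt{60k_L}$ and $\sqrt{16k_L}$. For $k_L\le1/60$, the bounded solutions of all extensions converge to the set of EPs. For $k_L>1/60$, the extensions realize every nondegenerate field with $c(X)\le1$. For $k_L>1/16$, a nondegenerate field is realized if and only if $c(X)\le2$. The last range contains the value $k_L=0.1$, at which the simulations in \cite{DM26b} suggest convergence. Any proof of convergence at that value must therefore use the particular network connected across the capacitors.

\subsection{Example 2}

Connect a unit capacitor and a unit resistor in series with two parallel branches. The first branch contains a unit resistor and an inductor $L_1=17/2$. The second contains an inductor $L_2=1/2$ and a passive charge-controlled memristor. Then
\[
B=(1\ \ 1),\qquad R=\begin{pmatrix}2&1\\1&1\end{pmatrix},\qquad
\|K(\mathrm{diag}(0,d))\|_2^2=\frac{17d^2+1}{2(1+2d)^2}.
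\]
For $d\ge0$ this is at most one exactly when $d\le1$. Without the memristor, $\nu^2=1/2$ and the Brayton--Moser bound holds. With it, Theorem~\ref{th:conv} applies as long as the memristance never exceeds one. If it exceeds one anywhere, Theorem~\ref{th:univ} applies. A passive memristor can thus carry a circuit across the threshold, by diverting current into the larger inductor.

\section{Conclusion}
\label{sect:concl}

For an RLCM circuit satisfying Assumption~\ref{as:R}, the number $\nu$ decides what can be obtained by attaching resistors, capacitors and copies of a smooth nonlinear passive memristor. Up to $\nu=1$, bounded solutions converge to the set of EPs. Beyond it, every flow without EPs on a closed manifold is realized approximately on an attracting manifold. With one inductor, the only obstruction for nondegenerate fields is the number of nonreal eigenvalues at their EPs. Two questions remain open: which fields with $\kappa<c(X)\le n_L$ are realizable, and how many cells a given flow requires.

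\section*{Appendix A}

We derive Lemma~\ref{lem:fen} from the following standard facts. A normally attracting manifold persists under $C^1$-small perturbations of the field, as a $C^1$-close normally attracting manifold \cite{Fen71,HPS77}. The same holds for a compact manifold with boundary on which the field points outward at the boundary, the perturbed manifold being locally invariant \cite{Fen71}. A normally attracting smooth manifold of zeros of a smooth field has a stable fibration of class $C^r$ for every finite $r$ \cite{Fen79}.

For 1), let $F_1$ be the perturbed field and $\cN_1$ the perturbed manifold. The map $(\pi|_{\cN_1})^{-1}$ is $C^1$-close to $(\pi|_{\cN})^{-1}$. Since $\pi$ is $C^2$, the field $(d\pi\,F_1)\circ(\pi|_{\cN_1})^{-1}$ is $C^1$-close to $\pi_*(F|_\cN)$. The strict inequality in the definition is therefore preserved.

For 2), let $\cN\subset S$ and $\pi$ give the realization by the reduced field. Choose a compact neighborhood $S'$ of $\cN$ in $S$, with smooth boundary. Near $S'$, let $\varpi$ send a point to the limit of its $F_0$-orbit. This is the projection of the stable fibration. It satisfies $d\varpi\,F_0=0$, and along $S$ its derivative is the projection that defines the reduced field.

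Modify $F_0$ slightly near $\partial S'$, tangentially to $S$, so that it points outward there. Persistence then gives, for the field $F_0+\eps F_\eps$ and over a fixed neighborhood of $\cN$, locally invariant manifolds $S_\eps$ that tend to $S$ in $C^1$. Their normal contraction rates are bounded away from zero. In the coordinate $\varpi$, the restriction of $\eps^{-1}F_0+F_\eps$ to $S_\eps$ is
\[
(d\varpi\,F_\eps)\circ(\varpi|_{S_\eps})^{-1},
\]
which tends in $C^1$ to the reduced field. By 1), it $\delta$-realizes $X$ on a manifold $\cN_\eps\subset S_\eps$, through the map $\pi\circ\varpi$. The directions normal to $S_\eps$ contract at a rate of order $1/\eps$, while the rates within $S_\eps$ remain bounded. Hence $\cN_\eps$ is normally attracting in $\R^n$ for small $\eps$. \qed

\begin{thebibliography}{99}

\bibitem{Chua71} L.~O. Chua. Memristor---the missing circuit element. \emph{IEEE Trans. Circuit Theory}, 18:507--519, 1971.

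\bibitem{Hop84} J.~J. Hopfield. Neurons with graded response have collective computational properties like those of two-state neurons. \emph{Proc. Natl. Acad. Sci. USA}, 81:3088--3092, 1984.

\bibitem{BM64} R.~K. Brayton and J.~K. Moser. A theory of nonlinear networks. I. \emph{Quart. Appl. Math.}, 22:1--33, 1964.

\bibitem{Smale72} S. Smale. On the mathematical foundations of electrical circuit theory. \emph{J. Differential Geom.}, 7:193--210, 1972.

\bibitem{CF16} F. Corinto and M. Forti. Memristor circuits: flux-charge analysis method. \emph{IEEE Trans. Circuits Syst. I}, 63:1997--2009, 2016.

\bibitem{DM26a} M. Di Marco, M. Forti, L. Pancioni, G. Innocenti, and A. Tesi. Mixed potential for nonlinear RLC circuits with memristors. arXiv:2606.04638, 2026.

\bibitem{DM26b} M. Di Marco, M. Forti, L. Pancioni, G. Innocenti, and A. Tesi. Mixed potential approach to convergence of nonlinear RLC circuits with memristors. arXiv:2606.05851, 2026.

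\bibitem{Mat84} T. Matsumoto. A chaotic attractor from Chua's circuit. \emph{IEEE Trans. Circuits Syst.}, 31:1055--1058, 1984.

\bibitem{LC90} R. Lum and L.~O. Chua. The identification of general pseudo-reciprocal vector fields. Memorandum UCB/ERL M90/104, University of California, Berkeley, 1990.

\bibitem{FP90} B. Fiedler and P. Pol\'a\v{c}ik. Complicated dynamics of scalar reaction diffusion equations with a nonlocal term. \emph{Proc. Roy. Soc. Edinburgh Sect. A}, 115:167--192, 1990.

\bibitem{Pol95} P. Pol\'a\v{c}ik. High-dimensional $\omega$-limit sets and chaos in scalar parabolic equations. \emph{J. Differential Equations}, 119:24--53, 1995.

\bibitem{Vak00} S.~A. Vakulenko. Dissipative systems generating any structurally stable chaos. \emph{Adv. Differential Equations}, 5:1139--1178, 2000.

\bibitem{Tao17} T. Tao. On the universality of potential well dynamics. \emph{Dyn. Partial Differ. Equ.}, 14:219--238, 2017.

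\bibitem{Fen71} N. Fenichel. Persistence and smoothness of invariant manifolds for flows. \emph{Indiana Univ. Math. J.}, 21:193--226, 1971.

\bibitem{Fen79} N. Fenichel. Geometric singular perturbation theory for ordinary differential equations. \emph{J. Differential Equations}, 31:53--98, 1979.

\bibitem{HPS77} M.~W. Hirsch, C.~C. Pugh, and M. Shub. \emph{Invariant Manifolds}. Lecture Notes in Mathematics 583. Springer, 1977.

\bibitem{Nash56} J. Nash. The imbedding problem for Riemannian manifolds. \emph{Ann. of Math.}, 63:20--63, 1956.

\bibitem{GLR05} I. Gohberg, P. Lancaster, and L. Rodman. \emph{Indefinite Linear Algebra and Applications}. Birkh\"auser, 2005.

\bibitem{YKH20} J. Yang, N. Kiyavash, and N. He. Global convergence and variance reduction for a class of nonconvex-nonconcave minimax problems. In \emph{Advances in Neural Information Processing Systems 33}, 2020.

\bibitem{BCF12} T. B\'arta, R. Chill, and E. Fa\v{s}angov\'a. Every ordinary differential equation with a strict Lyapunov function is a gradient system. \emph{Monatsh. Math.}, 166:57--72, 2012.

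\bibitem{MM09} M. Malisoff and F. Mazenc. \emph{Constructions of Strict Lyapunov Functions}. Springer, 2009.

\end{thebibliography}

\end{document}
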